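\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title[Hybrid estimation for deep network drift]{Polynomial-time hybrid estimation for noisily observed ergodic diffusions with deep network drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an ergodic diffusion whose drift is an unknown ReLU network of any fixed depth, observed at high frequency with additive noise. We construct an initial estimator that recovers every hidden unit, with no starting value, in time polynomial in the dimension, the width, a condition number and the inverse accuracy. Apart from non-degeneracy, the assumption is that two gradients of the same unit are better aligned than gradients of different units. Scoring steps on local means then give an estimator that is as accurate, to first order, as an efficient one based on the continuous noiseless path. The initial estimator uses stochastic areas, which reveal the surfaces on which the units switch. The assumptions are verified for a class of residual networks of arbitrary width and for a class of feedforward networks.
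\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a stationary $d$-dimensional solution of
\[
\dd X_t=b(X_t,\beta)\,\dd t+\dd w_t ,
\]
where $w$ is a Wiener process, $b$ is a neural network with $K$ ReLU units in $\ell$ hidden layers, and the weights $\beta$ have true value $\beta^\star$. The data are
\[
Y_{ih_n}=X_{ih_n}+\Lambda^{1/2}\varepsilon_{ih_n},\qquad i=0,\dots,n,
\]
where the $\varepsilon_{ih_n}$ are i.i.d., centred and independent of $X$. We write $T_n=nh_n$. The depth is fixed, while $d$ and $K$ may be large.

Quasi likelihoods built on local means of such data were developed by \citet{F14} and \citet{NU18}. When the model is nonlinear in $\beta$, their maximisation needs a good starting value. The hybrid method of \citet{KU15} obtains one from a Bayes type estimator and improves it by Newton steps. \citet{KNU18} carry the method over to noisy observations, computing the Bayes type estimator from reduced data, and they single out a large parameter dimension as the difficult case. Reducing the data makes each evaluation of the contrast cheaper, but an integral over the whole parameter space remains. Markov chain methods for such integrals can need exponential time \citep{BMNW23}. The question is therefore whether an initial value can be found in polynomial time for a strongly nonlinear model with many parameters.

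We give a positive answer for deep networks. Theorem \ref{init} recovers all the weights from reduced data in polynomial time. Theorem \ref{eff} shows that the resulting hybrid estimator is efficient under the balance condition of \citet{KNU18}, with explicit polynomial dependence on the size of the model. Neither theorem requires the drift to be small or the invariant law to be known or close to Gaussian.

For deep network drifts, \citet{OK24} prove risk bounds for least squares estimators but give no algorithm to compute them. For i.i.d.\ Gaussian inputs, the algorithm of \citet{CKM21} is exponential in the number of units, and two hidden layers are cryptographically hard in the worst case \citep{CGKM22}. Fully polynomial algorithms were recently found for one hidden layer with positive output weights \citep{Z26,DDWZ26}. Deeper networks have been reconstructed from their switching surfaces \citep{RK20,CJM20,DG23}, but those methods evaluate the network almost exactly at points of their own choice. Here no point can be chosen, and a single passage through a switching surface carries vanishing information. Temporal dependence is known to help in learning Boolean functions and Markov random fields \citep{BMOS05,GMM24,CMM26}. We know of no earlier polynomial-time recovery of a deep network from a diffusion path.

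The method has three parts. First, the area of a short piece of path is a noisy measurement of the curl of $b$, which is piecewise constant. Products of such areas give the moments of a \emph{positive} measure carried by the switching surfaces, whatever the signs of the weights. Second, this measure is split into the contributions of the single units, although a deep unit may have exponentially many normal directions. Third, the weights of a unit are the linear relation that holds on its surface, so they are found by linear algebra, one layer after another.

Several tools are borrowed. That diffusion bridges depend on the curl of the drift is classical \citep{C91}. We compress moment tensors of logarithmic order as in \citet{O11}, \citet{LL22} and \citet{DK24}. Contracting such tensors to find directions, and using complex Gaussian arguments to estimate their entries, are devices found in \citet{DDWZ26} and \citet{Z26} respectively.

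Section 2 gives the notation and assumptions. Section 3 defines the estimators and states the main results. Examples are in Section 4, concluding remarks in Section 5 and proofs in Section 6.

\section{Notation and assumptions}

Since $t_+=(t+|t|)/2$, every network of ReLU or leaky ReLU units, with or without skip connections, can be written as follows. Unit $i\in\{1,\dots,K\}$ lies in layer $l(i)\le\ell$, and
\[
\Phi(x)=(1,x,|z_1(x)|,\dots,|z_K(x)|),\qquad z_i=\ip{\theta_i}{\Phi},\qquad b=U\Phi .
\]
Here $|\theta_i|=1$, and $\theta_i$ gives weight zero to $|z_j|$ whenever $l(j)\ge l(i)$. The parameter is $\beta=(\theta_1,\dots,\theta_K,U)$. A \emph{relabelling} permutes the units and changes signs of the $\theta_i$. It does not change $b$. Unless stated otherwise, everything is evaluated at $\beta^\star$.

\begin{itemize}
\item $|\cdot|$ and $\ip{\cdot}{\cdot}$ are Euclidean, also for matrices and tensors, and $u\wedge v=uv^T-vu^T$. The norm $\|\cdot\|_p$ is the $L^p$ norm of a random variable.
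\item $\chi_R(x)=\min\{1,(R+1-|x|)_+\}$, and $e_i$ is the coordinate vector with $\ip{e_i}{\Phi}=|z_i|$.
\item $\nu$ is the law of $X_0$, $\rho$ is its density, and $P_t$ is the transition kernel.
\item A \emph{cell} is a set on which all the $z_i$ have given nonzero signs. The curl $\Omega=\partial_xb-(\partial_xb)^T$ is constant on each cell.
\item $S_i=\{z_i=0,\ z_j\ne0\text{ for all }j\ne i\}$ is the switching surface of unit $i$, and $S=\bigcup_iS_i$. For $x\in S_i$, $\omega(x)=\nabla z_i(x)/|\nabla z_i(x)|$ is the normal and $[\Omega](x)$ is the jump of $\Omega$ across $S_i$. By [A3] below, $z_i$ is affine and nonconstant near such a point.
\item $\sigma_i$ is $\rho$ times surface measure on $\{z_i=0\}$, and
\[
\mu_i=\mathbf 1_{S_i}\chi_L\,|[\Omega]|^2\sigma_i,\qquad \mu=\sum_i\mu_i,\qquad G_i=\int\Phi\Phi^T\dd\mu_i .
\]
\end{itemize}

The known number $L\ge2$ bounds the size and the conditioning of the model.

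\begin{itemize}
\item[{[A1]}] $d,K,|U|\le L$ and $\E|\Lambda^{1/2}\varepsilon_0|^8\le L$. If $l(i)\ge2$, then $|\ip{\theta_i}{e_j}|\ge1/L$ for some $j$ in layer $l(i)-1$.
\item[{[A2]}] $\E|X_0|^8\le L$, and $\int\|P_t(x,\cdot)-\nu\|_{\rm TV}\,\nu(\dd x)\le L/t$ for $t>0$.
\item[{[A3]}] $\nu(|z_i|\le t)\le Lt$ and $\nu(|z_i|\le t,|z_j|\le t')\le Ltt'$ for $i\ne j$ and $t,t'>0$.
\end{itemize}

The matrix $G_i$ annihilates $\theta_i$ and $e_i$. The identifiability condition says that no other linear relation holds on $S_i$.

\begin{itemize}
\item[{[A4]}] $v^TG_iv\ge|v|^2/L$ for every $i$ and every $v$ orthogonal to $\theta_i$ and $e_i$.
\end{itemize}

The last condition is the structural one.

\begin{itemize}
\item[{[A5]}] There are known constants $0\le c_2<c_1\le1$ such that, for $x\in S_i$ and $x'\in S_j$,
\[
|\ip{\omega(x)}{\omega(x')}|\ge c_1\ \text{ if }i=j,\qquad |\ip{\omega(x)}{\omega(x')}|\le c_2\ \text{ if }i\ne j .
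\]
\end{itemize}

\begin{remark}
Any gap between $c_2$ and $c_1$ is allowed. In particular $c_1$ may be small, so a surface may bend through almost a right angle. Section 4 derives [A2]--[A4] from conditions on the network.
\end{remark}

The letters $C$ and $c$ denote positive constants that depend only on $\ell,c_1,c_2$ and may change from line to line. Induction over the layers shows that $\Phi$, $b$ and the $z_i$ are $L^C$-Lipschitz. On each cell, they and their first two $\beta$-derivatives are affine in $x$ with coefficients at most $L^C$. The same is true at all $\beta$ within distance 1 of $\beta^\star$.

An \emph{operation} is an arithmetic operation, a comparison, an elementary function or a Gaussian draw. Diagonalising a symmetric $D\times D$ matrix counts as $D^3$ operations. A procedure has \emph{cost} $N$ if, whenever $h_n\le1/N$ and $T_n\ge N$, it reads at most $N$ observations from the time interval $[0,N]$ and performs at most $N$ operations.

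\section{Multi-step estimator and its cost}

\subsection{Setting of the initial and multi-step estimators}

For small $s>0$ let $\tau=s^{12}$. With $\xi_a=X_{t+a\tau}-X_{t+(a-1)\tau}$, define the area
\[
\mathbb A_t=\chi_{L+2}(X_t)\,\tau^{-2}(\xi_2\wedge\xi_1+\xi_3\wedge\xi_2+\xi_1\wedge\xi_3).
\]
For a test function $\Psi$ on $\R^d\times\R^d$, put
\[
\mathbb S(\Psi)=\frac1s\ip{\mathbb A_0-\mathbb A_{s^2}}{\mathbb A_{3\tau}-\mathbb A_{s^2+3\tau}}\,\chi_L(X_0)\,\Psi\Big(X_0,\frac{X_{s^2}-X_0}{s}\Big).
\]
The initial estimator $\tilde\beta$ is computed in four steps, whose details are in Section 6.

\begin{enumerate}
\item Replace the states in $\mathbb S(\Psi)$ by local means and average over separated blocks of data. This estimates integrals $\int\psi(x)P(\omega(x))\mu(\dd x)$ for polynomials $P$.
\item From these integrals find, for each $i$, a polynomial in $\omega$ that is close to $\mathbf 1_{S_i}$ on $S$.
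\item For $l=1,\dots,\ell$, estimate the block of each remaining $G_i$ that involves only layers below $l$. It is singular exactly when $l(i)=l$, and its null vector is then $\theta_i$.
\item Estimate $U$ by linear least squares.
\end{enumerate}

Suppose that $\tilde\beta$ uses the data up to time $T_0$. Let $p_n=\lceil h_n^{-1/2}\rceil$, $\Delta_n=p_nh_n$, $k_n=\lfloor n/p_n\rfloor$ and $\bar Y_j=p_n^{-1}\sum_{a=0}^{p_n-1}Y_{j\Delta_n+ah_n}$. Let $\Pi_\beta$ be the orthogonal projection onto the tangent space $\{\dot\beta:\dot\theta_i\perp\theta_i\text{ for all }i\}$. Put $\psi_j=\partial_\beta b(\bar Y_{j-1},\tilde\beta)\Pi_{\tilde\beta}$, with $\operatorname{sign}0=1$ in the chain rule, and
\[
\mathbb G_n(\beta)=\frac1{T_n}\sum_j\psi_j^T\{\bar Y_{j+1}-\bar Y_j-\Delta_nb(\bar Y_{j-1},\beta)\},\qquad
\Gamma_n=\frac{\Delta_n}{T_n}\sum_j\psi_j^T\psi_j .
\]
The sums run over $T_0/\Delta_n+1<j\le k_n-2$. Starting from $\beta_0=\tilde\beta$, set
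\[
\beta_{r+1}=\mathrm N\big(\beta_r+\Gamma_n^+\mathbb G_n(\beta_r)\big),
\]
where $+$ is the pseudo-inverse and $\mathrm N$ rescales each $\theta_i$ to length one. The hybrid estimator $\hat\beta_n$ is the result of $\lceil\log_2T_n\rceil+1$ steps.

\subsection{Main results}

An even polynomial has the form $P(u)=\sum_{j=0}^r\ip{\mathsf T_j}{u^{\otimes2j}}$ with symmetric tensors $\mathsf T_j$. Put $\|P\|_*=\sum_j|\mathsf T_j|$. This norm is submultiplicative and bounds $|P|$ on the unit sphere.

\begin{lemma}\label{mom}
Assume {\rm[A1]--[A3]}. Let $H\ge1$ and $\delta\in(0,1/2)$. Let $\psi$ be bounded by $H$ and $H$-Lipschitz on $\{|x|\le L+1\}$. Let $P$ be even, of degree at most $2r$, with $\|P\|_*\le H$. Then $\int\psi\,P(\omega)\,\dd\mu$ can be estimated within $\delta$, with probability at least $1-\delta$, at cost $(2^rLH/\delta)^C$. Here an evaluation of $\psi$, or of $P$ at a complex point, counts as one operation.
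\end{lemma}

Thus polynomials of logarithmic degree are affordable. They suffice to separate the units.

\begin{lemma}\label{split}
Assume {\rm[A1]--[A5]} and let $\delta\in(0,1/2)$. At cost $(L/\delta)^C$ one can find, with probability at least $1-\delta$, the number $K$ and even polynomials $F_1,\dots,F_K$ of degree and norm at most $C$ such that, after relabelling,
\[
|F_i(\omega(x))-\mathbf 1_{S_i}(x)|\le1/10\qquad\text{for all }x\in S .
\]
\end{lemma}

\begin{theorem}\label{init}
Assume {\rm[A1]--[A5]} and let $\epsilon\in(0,1/2)$. There is an estimator $\tilde\beta$ of cost $(L/\epsilon)^C$ which, with probability at least $1-\epsilon$, has the correct number of units in every layer and satisfies $|\tilde\beta-\beta^\star|\le\epsilon$ after relabelling. It needs only $L,\ell,c_1,c_2,\epsilon$ and the data.
\end{theorem}

Let $\Pi=\Pi_{\beta^\star}$ and $\psi^\star(x)=\partial_\beta b(x,\beta^\star)\Pi$. For the continuous noiseless path, given $X_0$, the normalised score and the Fisher information are
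\[
Z_n=\frac1{\sqrt{T_n}}\int_0^{T_n}\psi^\star(X_t)^T\dd w_t,\qquad \Gamma=\int\psi^{\star T}\psi^\star\dd\nu .
\]
No separate assumption on $\Gamma$ is needed.

\begin{lemma}\label{info}
Under {\rm[A1]--[A4]}, $\int\Phi\Phi^T\dd\nu\succeq L^{-C}I$ and $\Gamma\succeq L^{-C}\Pi$.
\end{lemma}

\begin{theorem}\label{eff}
Assume {\rm[A1]--[A5]}. There are constants $C_1,C_2$, depending only on $\ell,c_1,c_2$, with the following property. Let $\epsilon\in(0,1/2)$ and $N=(L/\epsilon)^{C_2}$, and compute $\tilde\beta$ with accuracy $(\epsilon/L)^{C_1}$. If $T_n\ge N$ and $T_n\Delta_n\le1/N$, then after relabelling
\[
\mathbf P\Big(\big|\sqrt{T_n}(\hat\beta_n-\beta^\star)-\Gamma^+Z_n\big|\le\epsilon\Big)\ge1-\epsilon .
\]
The whole computation takes $O(nd+N+L^Ck_n\log T_n)$ operations.

Consequently, along any sequence of models with $L^{-C}T_n\to\infty$ and $L^CT_n\Delta_n\to0$, one can choose $\epsilon=\epsilon_n$ so that, for any unit vectors $u_n$ in the range of $\Pi$,
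\[
\sqrt{T_n}\,\ip{u_n}{\Gamma^{1/2}(\hat\beta_n-\beta^\star)}\to^{\mathcal L}N(0,1).
\]
\end{theorem}

\begin{remark}
Since $T_n\Delta_n\sim k_n\Delta_n^2$, the balance condition for a fixed model is that of \citet{KNU18}. The cost of the global search does not depend on $n$.
\end{remark}

\section{Examples}

The following conditions, with a constant $M$, do not involve the measures $\mu_i$.

\begin{itemize}
\item[{[B1]}] $b$ is $M$-Lipschitz and $\ip{b(x)-b(x')}{x-x'}\le-|x-x'|^2/M$.
\item[{[B2]}] There are unit vectors $u_i$ and $M$-Lipschitz multiples $\zeta_i=s_iz_i$, with $1/L\le s_i\le L$, such that almost everywhere $\ip{\nabla\zeta_i}{u_i}\ge1$ and $|\ip{\nabla\zeta_i}{u_j}|\le1/4$ for $j\ne i$.
\item[{[B3]}] $|[\Omega]|\ge1/L$ on $S$.
\item[{[B4]}] No unit is saturated: $\nu(z_i>0)\ge1/L$ and $\nu(z_i<0)\ge1/L$.
\end{itemize}

\begin{theorem}\label{ex}
Conditions {\rm[A1]} and {\rm[B1]--[B4]} imply {\rm[A2]--[A4]} with $L^{C}$ in place of $L$, where $C$ depends only on $\ell$ and $M$.
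\end{theorem}

In both examples $d$, $K$, the biases and the eighth moment of the noise are at most $L$, and [B4] holds. The conclusions hold with $L$ replaced by a power of $L$.

\begin{example}[Residual networks]
Let $x_0=x$ and
\[
x_l=x_{l-1}+f_l(x_{l-1}),\qquad f_l(y)=\sum_{l(i)=l}v_i(\ip{u_i}{y}+a_i)_+,\qquad b(x)=-x_\ell .
\]
Suppose that $\sum_l\operatorname{Lip}f_l\le1/10$ and that, for $i\ne j$,
\[
|u_i|=1,\qquad |\ip{u_i}{u_j}|\le\tfrac1{10},\qquad L^{-1}\le|v_i|\le L,\qquad |\ip{u_i}{v_i}|\le\tfrac12|v_i| .
\]
Suppose also that each unit $i$ above the first layer has $|\ip{u_i}{v_j}|\ge1/L$ for some $j$ in the preceding layer. This gives [A1].

The Jacobian of any run of consecutive blocks is within $e^{1/10}-1<0.11$ of $I$ in operator norm. This gives [B1], and [B2] with $\zeta_i=(\ip{u_i}{x_{l(i)-1}}+a_i)/0.89$. The normals on $S_i$ lie within $7^\circ$ of $u_i$, so [A5] holds with $c_1=0.9$ and $c_2=0.4$. The jump of $\partial_xb$ across $S_i$ is $\pm0.89\,Jv_i\nabla\zeta_i^T$, where $J$ is the Jacobian of the later blocks. The lines spanned by $Jv_i$ and $\nabla\zeta_i$ meet at an angle of at least $46^\circ$, which gives [B3].

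Hence every such network is estimated efficiently in polynomial time. The weights may be dense, and the width may be any power of $d$.
\end{example}

\begin{example}[Feedforward networks]
Let $\phi(t)=\max(t,\lambda t)$ with fixed $\lambda\in(0,1)$. The first layer has orthonormal weight vectors. Each layer but the last is partitioned into groups of $m$ units. Each group feeds, through $\phi$, one unit of the next layer, with weights $\pm m^{-1/2}$. With $y_i$ the input of unit $i$, let $b(x)=-x+\sum_{l(i)=\ell}v_i\phi(y_i)$. The $v_i$ are orthogonal and have length $1/2$, and each is orthogonal to the first-layer vectors below unit $i$. Then [A1], [B1] and [B3] hold.

Let $u_i$ be the gradient that $y_i$ would have for $\lambda=1$. In the first-layer basis, each coordinate of $\nabla y_i$ is that of $u_i$ times a factor in $[\lambda^\ell,1]$. So for $m\ge16\lambda^{-8\ell}$, [B2] holds with $\zeta_i=\lambda^{-\ell}y_i$, and [A5] holds with $c_1=4c_2=\lambda^{2\ell}$. Here the gradient of a deep unit varies by an amount comparable with its length.
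\end{example}

\section{Concluding remarks}

For the networks considered, the global search in the hybrid method can be done in polynomial time without loss of efficiency. The initial estimator relies on products of successive increments, which do not appear in the quasi score.

The results have the following limits. The exponents are large and grow with the depth, so the theorems concern complexity, and we report no simulations. The diffusion matrix is known and constant. By [A4], each unit must produce a jump of the curl, which excludes gradient drifts. We prove convergence in law but not convergence of moments. Finally, we have not verified the assumptions for fully connected random networks without residual connections, and we do not know whether [A5] can be removed.

\section{Proofs}

\subsection{Some lemmas on the invariant law and local means}

The density $\rho$ is positive, belongs to $C^1\cap W^{2,p}_{\rm loc}$ for all $p<\infty$, and solves $\triangle\rho=2\operatorname{div}(\rho b)$. This follows from \citet{BKR01} and elliptic regularity. We need a bound that is polynomial in the dimension.

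\begin{lemma}\label{dens}
Under {\rm[A1]}, $|\nabla\log\rho(x)|\le L^C(1+|x|)$.
\end{lemma}

\begin{proof}
On the unit ball around $x_0$ we have $|\triangle\rho|\le H(|\nabla\rho|+\rho)$ with $H=L^C(1+|x_0|)$. Let $x$ maximise $(1-|x-x_0|)|\nabla\log\rho(x)|$ on this ball. Call the maximum $m$ and put $R=|\nabla\log\rho(x)|\ge m$. It suffices to show that $m<200dH$.

Suppose not, and put $r=8d/R\le m/(2R)$. On the ball of radius $r$ around $x$, maximality gives $|\nabla\log\rho|\le2R$, so $|\triangle\rho|\le3HR\rho$. Let $\bar\rho$ be the largest mean of $\rho$ over spheres of radius at most $r$ around $x$. The divergence theorem gives $\bar\rho\le\rho(x)+3HRr^2\bar\rho/(2d)$, whence $\bar\rho\le2\rho(x)$. For $u$ uniform on the unit sphere, Green's formula reads
\[
\nabla\rho(x)=\frac dr\E[u\rho(x+ru)]-\int_0^r\big(1-(t/r)^d\big)\E[u\,\triangle\rho(x+tu)]\,\dd t .
\]
Therefore $R\le2d/r+6HRr=R/4+48dH$, which contradicts $R\ge200dH$.
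\end{proof}

\begin{lemma}\label{surf}
Assume {\rm[A1]--[A3]}.
\begin{enumerate}
\item $\sigma_i(\R^d)\le L^C$ and $\sigma_i(\min_{j\ne i}|z_j|\le t)\le L^Ct$.
\item Let $f$ be affine on each cell, with coefficients at most $L^C$. Its one-sided limits on $S_i$ satisfy $\int\chi_L|f_\pm|^2\dd\sigma_i\le L^C\|f\|_{L^2(\nu)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By [A3], $\{z_i=0\}$ is a finite union of polyhedra of dimension less than $d$. Its $r$-neighbourhood lies in $\{|z_i|\le L^Cr\}$. So for open $O$,
\[
\sigma_i(O)\le\liminf_{r\to0}(2r)^{-1}\nu(O\cap\{|z_i|\le L^Cr\}),
\]
and [A3] gives both bounds.

(2) Let $t=\|f\|_{L^2(\nu)}$. We may assume $0<t\le L^{-C}$. By (1), the points of $S_i$ within distance $2t$ of a zero of another unit contribute at most $L^Ct$. For the other points $y$ in the support of $\chi_L$, the segments $\{y\pm r\omega(y):0<r<t\}$ are disjoint. Along them $f$ varies by at most $L^Ct$, and $\rho$ varies by a factor of at most 2 by Lemma \ref{dens}. These points contribute at most $Ct^{-1}\|f\|_{L^2(\nu)}^2+L^Ct^2$.
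\end{proof}

By Lemma \ref{surf} and [A4],
\begin{equation}\label{mass}
L^{-C}\le\mu_i(S_i)\le\mu(S)\le L^C .
\end{equation}

\begin{proof}[Proof of Lemma \ref{info}]
Let $|v|=1$ and $\kappa=\|\ip v\Phi\|_{L^2(\nu)}$. We may assume $\kappa\le1$. Take a unit $i$ in the first layer. By Lemma \ref{surf}(2) and [A4], $v=a\theta_i+a'e_i+O(L^C\sqrt\kappa)$ for some $a,a'$. The function $z_i$ is affine and vanishes somewhere in $\{|x|\le L+1\}$, so $|\nabla z_i|\ge L^{-C}$. By \eqref{mass} and Lemma \ref{dens}, both sets $\{\pm z_i\ge L^{-C}\}$ have $\nu$-measure at least $L^{-C}$. Hence $|a\pm a'|\le L^C\sqrt\kappa$, which forces $\kappa\ge L^{-C}$.

Now let $\dot\beta$ be a unit tangent vector, let a dot denote the derivative in that direction, and put $\kappa=\|\dot b\|_{L^2(\nu)}$. Again assume $\kappa\le1$. Near a point of $S_i$ we can write $b=b_0+a|z_i|$, where $b_0$ and $z_i$ are smooth in $(x,\beta)$ and the vector $a$ is a smooth function of $\beta$ only. So $\dot b$ jumps by $2a\dot z_i$, while $|[\Omega]|\le L^C|a|$. Lemma \ref{surf}(2) gives $\int\dot z_i^2\dd\mu_i\le L^C\kappa$. On the support of $\mu_i$,
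\[
\dot z_i=\ip{\dot\theta_i}\Phi+O\Big(L^C\max_{l(j)<l(i)}|\dot\theta_j|\Big).
\]
Since $\dot\theta_i$ is orthogonal to $\theta_i$ and $e_i$, [A4] and induction over the layers give $|\dot\theta_i|\le L^C\sqrt\kappa$. Then $\|\dot U\Phi\|_{L^2(\nu)}\le L^C\sqrt\kappa$, and the first part gives $|\dot U|\le L^C\sqrt\kappa$. Thus $\kappa\ge L^{-C}$.
\end{proof}

\begin{lemma}\label{avg}
Assume {\rm[A1]--[A2]}. Let $\mathbf X$ consist of the states at no more than 14 given times in $[0,1]$. Let $F$ be a function, possibly with independent randomisation, such that $|F(u)|\le H(1+|u|)^4$. Suppose that its mean $\bar F$ over the randomisation satisfies
\[
|\bar F(u)-\bar F(u')|\le H(1+|u|+|u'|)^3|u-u'| .
\]
Then $\E F(\mathbf X)$ can be estimated within $\delta$, with probability at least $1-\delta$, at cost $(LH/\delta)^C$, an evaluation of $F$ counting as one operation.
\end{lemma}

\begin{proof}
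Replace each state by the mean of the next $p$ observations, where $h_n\le p^{-2}$. The $L^2$ error is at most $L^Cp^{-1/2}$, so the expectation of $F$ changes by at most $L^CHp^{-1/2}$. Average over $J$ blocks of length 2 separated by gaps of length $t$. By [A2] and the Markov property, the blocks are within $JL/t$ in total variation of independent ones. Chebyshev's inequality finishes the proof.
\end{proof}

Every application of Lemma \ref{avg} below takes new blocks. Their total number is polynomial, so with a polynomial gap all of them may be treated as independent. In particular $F$ may depend on earlier output.

\subsection{Areas and the measure on the switching surfaces}

\begin{lemma}\label{area}
Assume {\rm[A1]--[A3]} and $\tau\le L^{-C}$. Then
\[
\big\|\E[\mathbb A_0\mid X_0,X_{3\tau}]-(\chi_{L+2}\Omega)(X_0)\big\|_2\le L^C\tau^{1/8}.
\]
\end{lemma}

\begin{proof}
Condition on $X_0=x$, where $x$ lies in a cell and $|x|\le L+3$. Write $\mathbb A$ for $\mathbb A_0$ without the cutoff, and $J=\partial_xb(x)$. Let $Q$ be the law under which $X_t=x+tb(x)+W_t$ on $[0,3\tau]$, with $W$ a Wiener process.

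The area $\mathbb A$ is unchanged when the same vector is added to $\xi_1,\xi_2,\xi_3$. Under $Q$ it is therefore a centred quadratic function of the Brownian bridge, independent of $W_{3\tau}$. Put $\mathcal I=\int_0^{3\tau}\ip{JW_t}{\dd W_t}$. The It\^o isometry gives $\E_Q[\xi_a'\xi_{a'}'^T\mathcal I]=\tau^2J$ for $a>a'$, where $\xi'_a$ are the increments of $W$. So $\E_Q[\mathbb A\mathcal I]=(1+1-1)\Omega(x)$. Now split $\mathcal I$ into its parts of degree two, one and zero in the bridge. Given $W_{3\tau}$, the last two are orthogonal to $\mathbb A$, and the first does not involve $W_{3\tau}$. Thus
\begin{equation}\label{exact}
\E_Q[\mathbb A\mid X_{3\tau}]=0,\qquad \E_Q[\mathbb A\mathcal I\mid X_{3\tau}]=\Omega(x).
\end{equation}

The true law has density $\mathcal Z=\mathcal Z_{3\tau}$ with respect to $Q$, where $\dd\mathcal Z_t=\mathcal Z_t\ip{\eta_t}{\dd W_t}$ and $\eta_t=b(X_t)-b(x)$. In the rest of this paragraph norms are taken under $Q$. Since $|\eta_t|\le L^C(t+|W_t|)$, the moments of $\mathcal Z_t^{\pm1}$ of any fixed order are bounded. Burkholder's inequality gives
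\[
\|\mathcal Z_t-1\|_{16}\le L^C\tau,\qquad \Big\|\mathcal Z-1-\int_0^{3\tau}\ip{\eta_t}{\dd W_t}\Big\|_8\le L^C\tau^2 .
\]
Call $x$ interior if $\min_i|z_i(x)|>\tau^{1/4}$. From such a point the path leaves the cell with probability at most $L^C\tau^8$. Then $\|\eta_t-JW_t\|_8\le L^C\tau$, and so $\|\mathcal Z-1-\mathcal I\|_8\le L^C\tau^{3/2}$. Also $\|\mathbb A\|_8\le L^C/\tau$. By \eqref{exact}, $V=\E_Q[(\mathbb A-\Omega(x))\mathcal Z\mid X_{3\tau}]$ satisfies $\|V\|_4\le L^C\sqrt\tau$ at interior points and $\|V\|_4\le L^C$ at the others. By Bayes' formula and Jensen's inequality, the squared error given $X_0=x$ is at most
\[
\E_Q\big[|V|^2/\E_Q[\mathcal Z\mid X_{3\tau}]\big]\le\|V\|_4^2\,\|\mathcal Z^{-1}\|_2 .
\]
By [A3], the points that are not interior have $\nu$-measure at most $L^2\tau^{1/4}$. The lemma follows.
\end{proof}

\begin{lemma}\label{cross}
Assume {\rm[A1]--[A3]}. Let $\Psi(x,g)$ be bounded by $H\ge1$, $H$-Lipschitz, and zero for $|g|>H$. If $s\le(LH)^{-C}$ and $g\sim N(0,I)$, then
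\[
\Big|\E\,\mathbb S(\Psi)-\int\E\big[|\ip{\omega(x)}g|\,\Psi(x,g)\big]\mu(\dd x)\Big|\le(LH)^C\sqrt s .
\]
\end{lemma}

\begin{proof}
Given the end points of their four windows, the four areas are independent, and Lemma \ref{area} describes their conditional means. By [A3], $(\chi_{L+2}\Omega)(X_t)$ changes by at most $L^C\tau^{1/8}$ in $L^2$ during a time $3\tau$. As $\tau^{1/8}=s^{3/2}$, we get, up to the stated error,
\[
\E\,\mathbb S(\Psi)=s^{-1}\E\Big[|\Omega(X_{s^2})-\Omega(X_0)|^2\chi_L(X_0)\Psi\Big(X_0,\frac{X_{s^2}-X_0}s\Big)\Big].
\]
Given $X_0=x$ with $|x|\le L+1$, Girsanov's theorem shows that the density of $X_{s^2}$ relative to the law of $x+sg$ is within $L^Cs$ of 1 in $L^2$. The integrand vanishes unless $\min_i|z_i(x)|\le L^CHs$, an event of probability at most $L^CHs$. By the Cauchy--Schwarz inequality we may replace $X_{s^2}$ by $X_0+sg$, again up to the stated error.

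Let $|g|\le H$. A \emph{crossing} is a pair $(i,y)$ with $y$ on the segment $[x,x+sg]$ and $z_i(y)=0$. Call it clean if $\min_{j\ne i}|z_j(y)|>L^CHs$. If there is a clean crossing, no other unit vanishes on the segment and $z_i$ is affine there. For almost every $(x,g)$ it is then the only crossing, and $\Omega(x+sg)-\Omega(x)=\pm[\Omega](y)$. Hence $|\Omega(x+sg)-\Omega(x)|^2$ differs from the sum of $|[\Omega](y)|^2$ over the crossings by at most $L^C$ times the number of crossings that are not clean.

The change of variables $x=y-tg$ gives, for $f\ge0$,
\[
\int\sum_{y\in[x,x+sg]:\,z_i(y)=0}f(x,y)\,\nu(\dd x)=\int\!\!\int_0^sf(y-tg,y)\,|\ip{\omega(y)}g|\,\frac{\rho(y-tg)}{\rho(y)}\,\dd t\,\sigma_i(\dd y).
\]
For $|y|\le L+2$ the ratio is $1+O(L^CHs)$ by Lemma \ref{dens}. By Lemma \ref{surf}(1), crossings that are not clean contribute $O((LH)^Cs^2)$. Replacing $(\chi_L\Psi)(y-tg,g)$ by $(\chi_L\Psi)(y,g)$ costs the same amount. It remains to divide by $s$ and average over $g$.
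\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}]
Let $P_j(u)=\ip{\mathsf T_j}{u^{\otimes2j}}$. These values are obtained by interpolation from those of $P$ at $u$ times roots of unity. Let $g,g''$ be independent standard Gaussian vectors. Averaging $P_j(g+\mathrm ig'')$ over $g''$ gives $\ip{\mathsf T_j}{\mathrm{He}_{2j}(g)}$, where $\mathrm{He}_{2j}$ is the Hermite tensor. So for a unit vector $\omega$,
\[
\E\big[|\ip\omega g|\,P_j(g+\mathrm ig'')\big]=\gamma_jP_j(\omega),\qquad \E|P_j(g+\mathrm ig'')|^2=4^j(2j)!\,|\mathsf T_j|^2 .
\]
Here $\gamma_0=\sqrt{2/\pi}$ and $\gamma_j=(-1)^{j-1}(2j-3)!!\sqrt{2/\pi}$ for $j\ge1$. Note that $2^j\sqrt{(2j)!}\le C^{j+1}|\gamma_j|$.

For large $R$, let $\tilde g=\sqrt{1-R^{-2}}\,g+g'/R$ with a further independent standard Gaussian vector $g'$. Put $V=\operatorname{Re}\sum_j\gamma_j^{-1}P_j(\tilde g+\mathrm ig'')$. Then $\E[|\ip\omega{\tilde g}|V]=P(\omega)$ and $\|V\|_2\le C^{r+1}H$. Use the randomised test function
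\[
\Psi(x,g)=\psi(x)\,\chi_R(g)\,\max\{-R,\min\{V,R\}\}.
\]
By H\"older's and Chebyshev's inequalities,
\[
\big|\E[|\ip\omega g|\Psi(x,g)]-\psi(x)P(\omega)\big|\le CH\|V\|_2\Big\{R^{-1}+\Big(\frac{\|V\|_2^2+d}{R^2}\Big)^{1/4}\Big\}.
\]
This is at most $\delta/(3\mu(S))$ for some $R=(2^rLH/\delta)^C$. Because of the smoothing by $g'$, the mean of $\Psi$ over $g',g''$ is $CHR^2$-Lipschitz. Apply Lemma \ref{cross} to this mean, with $s$ a large negative power of $2^rLH/\delta$. Then apply Lemma \ref{avg} to $\mathbb S(\Psi)$, which is a function of 14 states.
\end{proof}

\subsection{Separation of the units and recovery of the layers}

\begin{proof}[Proof of Lemma \ref{split}]
Let $\mathcal E=\R\oplus(\R^d\otimes\R^d)$ and $\varphi(\omega)=(1,\omega\otimes\omega)/\sqrt2$, which is a unit vector when $|\omega|=1$. For $v\in\mathcal E^{\otimes l}$, the polynomial $\ip v{\varphi^{\otimes l}}$ has $\|\cdot\|_*\le|v|$ by the Cauchy--Schwarz inequality.

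Fix a polynomial $p$, of degree $r_0\le C$, with values in $[0,1]$ on $[0,1]$, such that $p\le0.01$ on $[0,c_2^2]$ and $p\ge0.99$ on $[c_1^2,1]$. We can write
\[
\mathsf k(\omega,\omega'):=p(\ip\omega{\omega'}^2)=\ip{\varphi(\omega)^{\otimes r_0}}{\mathsf D\varphi(\omega')^{\otimes r_0}}
\]
with a diagonal matrix $\mathsf D$ whose entries are bounded by $C$.

\emph{Step 1: random weights isolate each unit.}
For independent standard Gaussian vectors $g_1,\dots,g_r$, put $W(\omega)=\prod_{l\le r}\ip{g_l}\omega^2$. We claim that, for some $r\le C\log L$ and $m_0\ge L^{-C}$, each event
\begin{equation}\label{pure}
\int W\dd\mu_i\ge\max\Big\{2m_0,\ 0.99\int W\dd\mu\Big\}
\end{equation}
has probability at least $L^{-C}$.

Fix $c_2<c_2'<c_1'<c_1$ and a standard normal variable $\xi$. Choose a constant $A\ge1/c_1'$ so large that
\[
A^2c_2^2+1\le(Ac_2')^2,\qquad \sup_{|a|\ge Ac_1}\E|a+\xi|^{-1/2}\le(Ac_1')^{-1/2}.
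\]
Take $x_0\in S_i$, and for the moment give each $g_l$ the mean $A\omega(x_0)$. By [A5], $\E W\le(Ac_2')^{2r}$ on $S\setminus S_i$ and $\E W^{-1/4}\le(Ac_1')^{-r/2}$ on $S_i$. By Jensen's and Markov's inequalities, with probability at least $1/2$,
\[
\int W\dd\mu_i\ge4^{-4}\mu_i(S_i)(Ac_1')^{2r},\qquad \int W\dd(\mu-\mu_i)\le4\mu(S)(Ac_2')^{2r}.
\]
By \eqref{mass}, this implies \eqref{pure} for suitable $r$ and $m_0$. The likelihood ratio of the shift has second moment $e^{A^2r}$. So without the shift the probability is at least $e^{-A^2r}/4\ge L^{-C}$, as claimed.

Draw $J=(L/\delta)^C$ independent weights $W$. With probability at least $1-\delta/3$, for every $i$ one of them satisfies \eqref{pure}.

\emph{Step 2: computing the weighted moments.}
The norm of $W$ is of order $d^r$, too large for Lemma \ref{mom}. Instead we approximate $\mathsf T=\int\varphi^{\otimes q}\dd\mu$, where $q=r+r_0$.

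Fix an integer $D$ and put $\mathcal V_0=\R$. Given $\mathcal V_{l-1}\subset\mathcal E^{\otimes(l-1)}$, let $M_l$ be the compression of $\int\varphi^{\otimes l}(\varphi^{\otimes l})^T\dd\mu$ to $\mathcal V_{l-1}\otimes\mathcal E$. By Lemma \ref{mom}, estimate $M_l$ by a symmetric matrix within $\mu(S)/D$ in operator norm. Let $\mathcal V_l$ be spanned by its $D$ leading eigenvectors, or by all of them if there are fewer. The coordinates of $\varphi^{\otimes l}$ in $\mathcal V_l$ are given by a product of $l$ matrices of size at most $D$. So all the polynomials involved can be evaluated in $(LD)^C$ operations. Their degrees are at most $4q$ and their norms at most 1.

Let $Q_l$ be the projection onto the orthogonal complement of $\mathcal V_l$ in $\mathcal V_{l-1}\otimes\mathcal E$. Since $M_l\succeq0$ has trace at most $\mu(S)$, the matrix $Q_lM_lQ_l$ has operator norm at most $3\mu(S)/D$ and Euclidean norm at most $\mu(S)\sqrt{3/D}$. With $\varphi,\varphi'$ denoting the values at two points,
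\[
|(Q_l\otimes I)\mathsf T|^2=\iint\ip{Q_l\varphi^{\otimes l}}{Q_l\varphi'^{\otimes l}}\ip\varphi{\varphi'}^{q-l}\dd\mu\,\dd\mu\le\mu(S)\,|Q_lM_lQ_l| .
\]
The projections $Q_l\otimes I$ are orthogonal and sum to the projection onto $\mathcal V_q^\perp$. Hence $\mathsf T$ is within $\sqrt q\,\mu(S)(3/D)^{1/4}$ of $\mathcal V_q$. Estimate its coordinates in $\mathcal V_q$ by Lemma \ref{mom}. For any $\delta_1\in(0,1)$, this gives $\hat{\mathsf T}\in\mathcal V_q$ with $|\hat{\mathsf T}-\mathsf T|\le\delta_1$, with probability at least $1-\delta/3$, at cost $(L/(\delta\delta_1))^C$.

For $|\omega|=1$ we have $\ip g\omega^2=\ip{\check g}{\varphi(\omega)}$, where $\check g=\sqrt2(1,g\otimes g-I)$, and $\E\check g\check g^T\preceq4I$. Contracting $\hat{\mathsf T}$ with $\check g_1\otimes\dots\otimes\check g_r$ takes $(LD)^C$ operations. The result estimates $\int W\varphi^{\otimes r_0}\dd\mu$ with mean squared error at most $4^r\delta_1^2$. Take $\delta_1$ polynomially small. With probability at least $1-\delta/3$, all $J$ errors are then at most $cm_0$, with $c$ as small as we wish. The first coordinate of this vector is $2^{-r_0/2}\int W\dd\mu$, so the total mass is estimated too.

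\emph{Step 3: recognising the good weights.}
Discard $W$ if its estimated mass is below $m_0$. For each remaining $W$, let $\pi=W\mu/\int W\dd\mu$. Step 2 gives $\int\varphi^{\otimes r_0}\dd\pi$ to a small constant accuracy. Hence we know the polynomial $F_\pi(\omega)=\int\mathsf k(\omega,\cdot)\dd\pi$ within $0.001$ in $\|\cdot\|_*$, and all numbers $\iint\mathsf k\,\dd\pi\dd\pi'$ within $0.001$.

Accept $W$ if the estimate of $\iint\mathsf k\,\dd\pi\dd\pi$ is at least $0.95$. A weight satisfying \eqref{pure} is accepted, because $0.99^3>0.97$. Conversely, [A5] gives $\iint\mathsf k\,\dd\pi\dd\pi\le0.01+\sum_i\pi(S_i)^2$, so an accepted weight has $\pi(S_i)\ge0.93$ for some $i$. For this $i$, [A5] gives $F_\pi\ge0.92$ on all of $S_i$ and $F_\pi\le0.08$ on $S\setminus S_i$.

For two accepted weights, $\iint\mathsf k\,\dd\pi\dd\pi'$ is at least $0.85$ if they belong to the same unit and at most $0.15$ otherwise. We can thus keep exactly one weight for each unit. The estimates of the corresponding $F_\pi$ are the required polynomials.
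\end{proof}

\begin{proof}[Proof of Theorem \ref{init}]
Apply Lemma \ref{split} with $\delta=\epsilon/4$. For odd $r$ let $B_r(t)=\sum_{j>r/2}\binom rjt^j(1-t)^{r-j}$. If $|t|\le0.1$, then $|B_r(t)|\le2^r(0.11)^{r/2}\le(2/3)^r$. Also $B_r(1-t)=1-B_r(t)$. Hence
\[
|B_r(F_i(\omega))-\mathbf 1_{S_i}|\le(2/3)^r\ \text{ on }S,\qquad \|B_r(F_i)\|_*\le C^r .
\]
Take $r$ of order $\log(LH/\delta)$ in Lemma \ref{mom}. We can then estimate $\int\psi\,\dd\mu_i$ within any $\delta$ at cost $(LH/\delta)^C$, for each $i$ separately.

Suppose that the units in layers below $l$ have been identified, and that their $\theta_j$ are known within $\delta_{l-1}$ up to sign. For $l=1$ nothing is assumed, and $\delta_0$ is a tolerance chosen below. Let $\Phi^{<l}$ consist of $1$, $x$ and the $|z_j|$ with $l(j)<l$. It does not depend on the signs, and we know it within $L^C\delta_{l-1}(1+|x|)$. For each remaining $i$ we can therefore estimate $G_i^{<l}=\int\Phi^{<l}(\Phi^{<l})^T\dd\mu_i$ within $L^C\delta_{l-1}$.

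A unit vector $v$ supported on these coordinates is orthogonal to $e_i$, and so is $\theta_i$. By [A4],
\[
v^TG_i^{<l}v\ge L^{-1}\big(1-\ip v{\theta_i}^2\big).
\]
If $l(i)>l$, the right side is at least $L^{-3}$ by [A1]. If $l(i)=l$, then $G_i^{<l}$ has the null vector $\theta_i$ and its other eigenvalues are at least $1/L$. Provided $\delta_{l-1}\le L^{-C}$, comparing the least estimated eigenvalue with $L^{-3}/2$ identifies layer $l$. The corresponding eigenvector is within $\delta_l=L^C\delta_{l-1}$ of $\pm\theta_i$.

After $\ell$ rounds we know $\Phi$ within $L^C\delta_0(1+|x|)$. Finally, $U=(\int b\Phi^T\dd\nu)(\int\Phi\Phi^T\dd\nu)^{-1}$, and the first factor is within $L^C\sqrt t$ of $t^{-1}\E[(X_t-X_0)\Phi(X_0)^T]$. With $t=\delta_0^2$, Lemmas \ref{avg} and \ref{info} give $U$ within $L^C\delta_0$. Choose $\delta_0=\epsilon L^{-C}$. There are polynomially many estimates, so a union bound completes the proof.
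\end{proof}

\subsection{The scoring steps}

\begin{proof}[Proof of Theorem \ref{eff}]
We drop the index $n$ from $T_n,\Delta_n,p_n$ and write $\varrho=(\epsilon/L)^{C_1}$. The iteration commutes with relabelling. On the event that Theorem \ref{init} fails, replace $\tilde\beta$ by $\beta^\star$. This event has probability at most $\varrho$ and is determined by time $T_0$. We may thus assume $|\tilde\beta-\beta^\star|\le\varrho$. Put
\[
\delta=\varrho^{1/8}+\Delta^{1/16}+(T\Delta)^{1/2}+\big((T_0+1)/T\big)^{1/4}.
\]

For $|t-j\Delta|\le2\Delta$ we have $\|\bar Y_{j-1}-X_t\|_4\le L^C\sqrt\Delta$, because $1/p\le\Delta$. By [A3] and Markov's inequality, outside an event of probability $L^C(\varrho+\sqrt\Delta)^{1/2}$, the signs of the units at $(\bar Y_{j-1},\beta)$ agree with those at $(X_t,\beta^\star)$ for all $|\beta-\beta^\star|\le\varrho$. H\"older's inequality gives
\begin{equation}\label{der}
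\Big\|\sup_{|\beta-\beta^\star|\le\varrho}|\partial_\beta b(\bar Y_{j-1},\beta)-\partial_\beta b(X_t,\beta^\star)|\Big\|_2+\|\psi_j-\psi^\star(X_t)\|_2\le L^C\delta .
\end{equation}
By [A2] and Davydov's inequality, the entries of $\psi^{\star T}\psi^\star(X_t)$ have autocovariance at most $L^Ct^{-1/2}$. Therefore
\begin{equation}\label{erg}
\E\Big|\frac1T\int_0^T\psi^{\star T}\psi^\star(X_t)\,\dd t-\Gamma\Big|\le L^CT^{-1/4}.
\end{equation}
If $\beta$ is normalised, then $v=\beta-\beta^\star$ satisfies $|v-\Pi v|\le|v|^2$. Integrate $\partial_\beta b$ along the segment from $\beta^\star$ to $\beta$ and use \eqref{der} and \eqref{erg}. This gives a random variable $R\ge\varrho$, with $\E R\le L^C\delta$, such that for all normalised $\beta$ with $|v|\le\varrho$,
\begin{equation}\label{lin}
|\Gamma_n-\Gamma|\le R,\qquad |\mathbb G_n(\beta)-\mathbb G^\star+\Gamma v|\le R|v|,\qquad\text{where }\mathbb G^\star=\mathbb G_n(\beta^\star).
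\end{equation}

Next we expand $\mathbb G^\star$. Write $\bar Y_j=\bar X_j+\bar\varepsilon_j$, where $\bar\varepsilon_j$ includes the factor $\Lambda^{1/2}$. Then $\bar X_{j+1}-\bar X_j=\int\phi_j\,\dd X$. The weights $\phi_j\ge0$ are supported in $[j\Delta,(j+2)\Delta]$ and have integral $\Delta$. Over our range of $j$ they sum to 1 on $[0,T]$, apart from a set of length $T_0+O(\Delta)$. So
\[
T\mathbb G^\star=\int\sum_j\phi_j\psi_j^T\dd w+\sum_j\psi_j^T\int\phi_j(t)\{b(X_t)-b(\bar Y_{j-1})\}\dd t+\sum_j\psi_j^T(\bar\varepsilon_{j+1}-\bar\varepsilon_j).
\]
The first integrand is adapted. By \eqref{der}, the first term is within $L^C\delta\sqrt T$ of $\sqrt TZ_n$ in $L^2$. The second term is at most $L^CT\sqrt\Delta$ in $L^1$. Summation by parts turns the third into the martingale $\sum_j(\psi_{j-1}-\psi_j)^T\bar\varepsilon_j$ and two boundary terms. Since $\E|\bar\varepsilon_j|^2\le L\Delta$, \eqref{der} bounds it by $L^C\delta\sqrt T$ in $L^2$. Hence $\E|\sqrt T\mathbb G^\star-Z_n|\le L^C\delta$. With probability at least $1-\epsilon/2$,
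\begin{equation}\label{good}
R+|\sqrt T\mathbb G^\star-Z_n|\le L^C\delta/\epsilon,\qquad \sqrt T|\mathbb G^\star|\le L^C/\epsilon .
\end{equation}

Choose $C_1$, and then $C_2$, so large that $\delta\le(\epsilon/L)^C$ and that $L^C|\mathbb G^\star|\le\varrho$ on this event. By Lemma \ref{info}, $\Gamma+I-\Pi$ has an inverse of norm at most $L^C$. Comparing it with $\Gamma_n+I-\Pi_{\tilde\beta}$ gives $|\Gamma_n^+-\Gamma^+|\le L^CR$. Also $\mathrm N(\beta^\star+v)=\beta^\star+\Pi v+O(|v|^2)$. So by \eqref{lin}, the errors $v_r=\beta_r-\beta^\star$ satisfy
\[
|v_{r+1}-\Gamma^+\mathbb G^\star|\le L^CR\,(|v_r|+|\mathbb G^\star|)\qquad\text{whenever }|v_r|\le\varrho .
\]
As $L^CR\le1/2$, induction shows that $|v_r|\le\varrho$ and $|v_r|\le2^{-r}+L^C|\mathbb G^\star|$ for all $r$. The last step gives $|\hat\beta_n-\beta^\star-\Gamma^+\mathbb G^\star|\le L^CR(T^{-1}+|\mathbb G^\star|)$. Together with \eqref{good}, this proves the first assertion.

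The local means take $O(nd)$ operations, and each step takes $L^Ck_n$. For the limit law, let $\epsilon_nL^C\to0$ slowly enough that the conditions on $T_n$ and $\Delta_n$ hold. The variable $\ip{u_n}{\Gamma^{1/2}\Gamma^+Z_n}$ is the terminal value of a continuous martingale. Its bracket tends to 1 in probability by \eqref{erg} and Lemma \ref{info}, so the martingale central limit theorem applies.
\end{proof}

\subsection{Verification of the assumptions}

\begin{proof}[Proof of Theorem \ref{ex}]
Constants now depend only on $\ell$ and $M$.

\emph{Step 1: the invariant law.}
By [B1], two solutions driven by the same noise approach each other at rate $e^{-t/M}$. It\^o's formula gives $\E|X_0|^8\le L^C$. Girsanov's theorem gives $\|P_1(x,\cdot)-P_1(x',\cdot)\|_{\rm TV}\le C|x-x'|$. Together these prove [A2].

For a 1-Lipschitz $f$, the martingale $P_{T-t}f(X_t)$ has bracket at most $M/2$. Letting $T\to\infty$ gives $\nu(|f-\int f\dd\nu|>t)\le2e^{-ct^2}$. By [B4], it follows that $|\int\zeta_i\dd\nu|\le C\sqrt{\log L}$. Finally, $X_t+ty$ has a drift within $(1+M)|y|$ of $b$ for $t\le1$. Girsanov's theorem and H\"older's inequality give the shift inequality \citep[cf.][]{W14}
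\begin{equation}\label{shift}
\nu(A-y)\le e^{C|y|^2}\nu(A)^{6/7}.
\end{equation}

\emph{Step 2: coordinates.}
Let $I$ be a set of at most four units, and let $E_I$ be the span of the $u_a$, $a\in I$. By [B2], the map $(t_a)_{a\in I}\mapsto(\zeta_a(x+\sum t_{a'}u_{a'}))_{a\in I}$ is Lipschitz and strongly monotone with constant $1/4$. It is therefore a bi-Lipschitz bijection. Hence $\zeta_I=(\zeta_a)_{a\in I}$ and the projection onto $E_I^\perp$ are global coordinates, with Jacobian determinant between $c$ and $C$ in modulus.

By Lemma \ref{dens}, the supremum of $\rho$ on a translate of $E_I$ is at most $L^C$ times the integral of $(1+|x|)^4\rho$ over that translate. So $\zeta_I$ has a density bounded by $L^C$ under $\nu$. This proves [A3].

\emph{Step 3: intersections are visited.}
Let $|I|\le3$, $t\le1$ and $A_t=\{|\zeta_a|\le t\text{ for all }a\in I\}$. With probability at least $1/2$, $|\zeta_I(X_0)|\le C\sqrt{\log L}$. In that case $X_0+y\in A_t$ for a set of $y\in E_I$, with $|y|\le C\sqrt{\log L}$, of volume at least $ct^{|I|}$. Fubini's theorem and \eqref{shift} give $\nu(A_t)\ge L^{-C}t^{|I|+1/2}$.

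Remove from $A_t$ the points where $|x|>t^{-1/2}$, or where $|\zeta_j|\le C't$ for some $j\notin I$. Here $C'$ is a large constant. By Steps 1 and 2, these points have measure at most $L^Ct^{|I|+1}$. Fix $t$ as a sufficiently large negative power of $L$. The remaining set $A'$ then has $\nu(A')\ge L^{-C}$.

\emph{Step 4: proof of {\rm[A4]}.}
Fix $i$, and let $f=f_0+\ip{f_1}x+\sum_jf^{(j)}|\zeta_j|$. Let $\kappa^2$ be the integral of $f^2$ with respect to $\sigma_i$ over $\{|x|\le2t^{-1/2}\}$. Call a quantity \emph{small} if it is at most $L^C\kappa$. By [B3], it suffices to show that all coefficients of $f$ are small after a combination of $\zeta_i$ and $|\zeta_i|$ has been subtracted.

We may thus assume $f^{(i)}=0$. If $l(i)\ge2$, let $j_0$ be the unit of the preceding layer given by [A1], and assume also $f^{(j_0)}=0$. If $l(i)=1$, assume instead that $f_1$ is orthogonal to $u_i$.

Take $I\ni i$ with $|I|\le3$. Choose a unit vector $e\perp E_I$ with $f_1\in E_I+\R e$, and omit $e$ if $f_1\in E_I$. For $x\in A'$, define a box in the coordinates of Step 2: each $\zeta_a$, $a\in I$, ranges over $[-t,t]$, the $e$-coordinate is within $t$ of that of $x$, and the other coordinates are those of $x$. No unit outside $I$ vanishes on this box. By Lemma \ref{dens}, $\rho$ varies on it by a factor of at most 2. Averaging over $x\in A'$, we find a box such that the root mean square of $f$ on its section $\{\zeta_i=0\}$ is small.

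On this box, every $\zeta_j$ and $|\zeta_j|$ lies in the space spanned by the affine functions and the $|\zeta_a|$, $a\in I$. By a dimension count, the functions $1,\ip e\cdot,\zeta_a,|\zeta_a|$, $a\in I$, form a basis of this space. Moreover each element $F$ is uniquely an affine function plus $\sum_{a\in I}\alpha_a(F)|\zeta_a|$. Smallness on the section implies, for some $\lambda,\lambda'$, that
\begin{equation}\label{loc}
f=\lambda\zeta_i+\lambda'|\zeta_i|+\text{the other basis functions with small coefficients}.
\end{equation}
Hence $\alpha_a(f)-\lambda\alpha_a(\zeta_i)$ is small for $a\ne i$. The layered structure gives
\[
\alpha_a(f)=f^{(a)}+O\Big(L^C\max_{l(j)>l(a)}|f^{(j)}|\Big).
\]
It also gives $\alpha_a(\zeta_i)=0$ if $l(a)\ge l(i)$, and $|\alpha_{j_0}(\zeta_i)|\ge L^{-C}$ if $j_0\in I$.

We now descend through the layers, assuming that the coefficients in layers above $l(j)$ are small. If $l(j)\ge l(i)$ and $j\ne i$, take $I=\{i,j\}$. Then $\alpha_j(\zeta_i)=0$, so $f^{(j)}$ is small. If $l(j)<l(i)$ and $j\ne j_0$, take $I=\{i,j_0,j\}$. Then $\alpha_{j_0}(f)$ is small, hence so is $\lambda$, and hence so is $f^{(j)}$. Thus all the $f^{(j)}$ are small.

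It remains to treat the affine part. If $l(i)\ge2$, take $I=\{i,j_0\}$. Again $\lambda$ is small. Since $f_1$ is parallel to the box, comparing affine parts in \eqref{loc} shows that $f_1$ and $f_0$ are small. If $l(i)=1$, take $I=\{i\}$. Then $f_1$ is a multiple of $e$, and smallness on the section gives the same conclusion.
\end{proof}

\end{document}
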